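\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\qv}[1]{\langle #1\rangle}
\setlist[enumerate]{noitemsep,label=(\roman*)}

\title{Extremal rates of diffusive escape\\ for martingales with bounded jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how slowly, and how quickly, a martingale with jumps bounded by $c$ can leave the ball of radius $x$ about the origin, when time is measured by predictable quadratic variation. In any dimension, the probability that the exit takes time at least $t$ is at most $8\exp(-\pi^2t/(8(x+7c/6)^2))$. For real martingales with $M_0=0$ and $\qv{M}_t=t$, and for $x>c/2$, it is at least $\exp(-\pi^2t/(8(x-c/2)^2))$. Neither $7/6$ nor $1/2$ can be lowered. In the latter class we determine the smallest and largest exponential rates of escape in terms of delay equations. We also find a single martingale that minimizes $\E[e^{\lambda T}]$, for every $\lambda>0$ and for the exit time $T$ from every symmetric interval.
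\end{abstract}

\section{Introduction}\label{sec:intro}
In this article we find the best constants in an estimate of diffusive escape. Foxall \cite[Lemma 5]{foxall} proved an exponential tail bound for the time that a jump process with bounded jumps, small drift and nondegenerate diffusivity needs to leave an interval. For a continuous martingale, run on the clock of its quadratic variation, the exit time from $[-x,x]$ always has decay rate $\pi^2/(8x^2)$. A martingale with jumps of size up to $c$ can use them to delay or hasten its exit. Which rates can it reach, and how should it jump? The answer involves processes of the kind studied in \cite{foxall}, which move deterministically between jumps.\\

The Brownian rate governs sums of independent variables asymptotically, by work of Chung \cite{chung} and Mogul'skii \cite{mog}. Shifting the boundary to correct a Brownian approximation is also a familiar device for random walks \cite{siegmund}. For general martingales the standard estimate comes from optional stopping of $M^2-\qv{M}$, as in \cite[Lemma 1]{gpz}. Combined with the energy inequalities \cite[Chapter VI]{dm}, it gives a rate of at least $1/(x+c)^2$. Kato \cite{kato} found a sharp bound on the probability of leaving an interval in a given number of bounded steps, a problem in which the variance plays no role. We know of no earlier determination of the extremal rates for given $x$ and $c$, or of their first corrections when $x/c$ is large.\\

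Our proofs follow the usual method of optimal control, in which a special function is checked against every admissible jump. Control of the jump size of a normal martingale was studied in general by Buckdahn, Ma and Rainer \cite{bmr}. In a maximal inequality for supermartingales, Hajek \cite{hajek} showed that it is optimal to move away from a barrier and then jump onto it, and our slow processes do this near the boundary. Our fast process begins as the parabolic Az\'ema martingale \cite{emery}. Its deterministic modulus plays the part that tangential motion plays for the continuous multidimensional martingales of Cox and Robinson \cite{cox}.\\

Section \ref{sec:main} sets up the problem and states the four theorems. Section \ref{sec:app} applies them to jump processes, to discrete time, and to the range of validity of the Brownian approximation. The theorems are proved in Section \ref{sec:proof}.\\

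We consider only processes without drift, and the results on fast escape concern real martingales with $\qv{M}_t=t$. For $x>c$ the slowest rate is obtained as a limit of solutions to delay equations. We do not give a closed form for it there, and we do not show that the slowest rate is attained.

\section{Definitions and Main Results}\label{sec:main}
Filtrations satisfy the usual conditions, and paths are right-continuous with left limits. For a local martingale $M$ in $\R^d$ with bounded jumps, let $\qv{M}$ be the sum of the predictable quadratic variations of its coordinates, with $\qv{M}_0=0$. For $x>0$ let
$$T_x=T_x(M)=\inf\{t:|M_t|>x\},$$
where $|\cdot|$ is the Euclidean norm. Call $M$ \emph{normal} if $d=1$, $M_0=0$ and $\qv{M}_t=t$ for all $t$. We begin with bounds that hold at all scales.

\begin{theorem}[General escape estimate]\label{thm:general}
Let $M$ be a local martingale in $\R^d$ with $|\Delta M|\le c$, where $c>0$.
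\begin{enumerate}
\item For all $x,v>0$,
$$\P(\qv{M}_{T_x}\ge v)\le 8\exp\left(-\frac{\pi^2v}{8(x+7c/6)^2}\right).$$
\item If $M$ is normal, $x>c/2$ and $t>0$, then
$$\P(T_x>t)\ge \exp\left(-\frac{\pi^2t}{8(x-c/2)^2}\right).$$
\end{enumerate}
Neither $7/6$ nor $1/2$ can be replaced by a smaller number, even for normal martingales and even if a positive prefactor depending on $M$, $x$ and $c$ is allowed.
\end{theorem}

By scaling we take $c=1$ from now on. Let $\N$ be the class of normal martingales with $|\Delta M|\le1$, on arbitrary filtered spaces. Define the \emph{slowest} and \emph{fastest escape rates}
$$\lambda_-(x)=\inf_{M\in\N}\liminf_{t\to\infty}\frac{-\log\P(T_x>t)}{t},\qquad
\lambda_+(x)=\sup_{M\in\N}\limsup_{t\to\infty}\frac{-\log\P(T_x>t)}{t}.$$

We first describe the fastest martingale $Z$. At a point $y\ne0$, put $h=\min(2|y|,1)$. The process moves away from $0$ at speed $1/h$, and at rate $1/h^2$ it jumps a distance $h$ in the opposite direction. To start it from $0$, let $|Z_t|=\sqrt t$ for $t\le1/4$, with a uniformly distributed sign that flips at rate $1/(4t)$. This initial piece is the parabolic martingale. Almost surely $Z$ never returns to $0$, and its jump times accumulate only at time $0$. Its drift is $0$ and its diffusivity is $1$, so $Z\in\N$.

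For $\lambda>0$ define the even continuous function $f=f_\lambda$ by
\begin{equation}\label{eq:f}
f(y)=e^{-\lambda y^2}\quad(|y|\le1/2),\qquad f'(y)=(1-\lambda)f(y)-f(y-1)\quad(y>1/2).
\end{equation}
Let $r(\lambda)$ be its first positive zero, which we will show is finite.

\begin{theorem}[Fastest escape]\label{thm:fast}
Let $M\in\N$ and $\lambda,x>0$.
\begin{enumerate}
\item If $x<r(\lambda)$ then $\E[e^{\lambda T_x(M)}]\ge\E[e^{\lambda T_x(Z)}]=1/f_\lambda(x)$. If $x\ge r(\lambda)$ then $\P(T_x(M)>t)\ge e^{-\lambda t}$ for all $t$, and both expectations are infinite.
\item For $x\le1/2$ we have $\lambda_+(x)=\infty$. The function $r$ is a decreasing bijection from $(0,\infty)$ onto $(1/2,\infty)$, with inverse $\lambda_+$. For $1/2<x\le3/2$, $\lambda_+(x)$ is the unique root $\lambda$ of
\begin{equation}\label{eq:fastclosed}
\int_0^{x-1/2}e^{(2\lambda-1)t-\lambda t^2}\,dt=1.
\end{equation}
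\end{enumerate}
\end{theorem}

Note that $Z$ depends on neither $x$ nor $\lambda$. Slow escape calls for the opposite behaviour: move inward and jump outward. Here it is convenient to work with the distance $z$ to the boundary. For $\lambda,\ep\in(0,1)$ let $g_\ep=0$ on $(-\infty,0)$ and $g_\ep(0)=1$, and extend $g_\ep$ continuously to the right by
\begin{equation}\label{eq:gep}
g_\ep'(z)=\min_{\ep\le h\le1}\left\{\frac{g_\ep(z)-g_\ep(z-h)}{h}-\lambda hg_\ep(z)\right\}.
\end{equation}
The derivative is taken from the right, and we stop at $\ell_\ep(\lambda)=\inf\{z\ge0:g_\ep'(z)\le0\}$.

\begin{theorem}[Slowest escape]\label{thm:slow}
The function $\lambda_-$ is continuous, with values in $(0,1)$.
\begin{enumerate}
\item For $0<x\le1$, $\lambda_-(x)$ is the unique root $\lambda\in(0,1)$ of
\begin{equation}\label{eq:slowclosed}
\frac1\lambda=1+\int_0^xe^{\lambda t^2/2}\,dt+\frac{xe^{\lambda x^2/2}}{1-\lambda x^2}.
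\end{equation}
\item For $\lambda\in(0,1)$ the limit $\ell(\lambda)=\lim_{\ep\to0}\ell_\ep(\lambda)$ exists in $(0,\infty)$, and $\lambda_-(x)\le\lambda$ if and only if $x\ge\ell(\lambda)$.
\item If $0<\lambda<\lambda_-(x)$, there is $C=C(x,\lambda)$ such that $\P(\qv{M}_{T_x}\ge v)\le Ce^{-\lambda v}$ for all $v>0$ and all local martingales $M$ in $\R^d$ with $|\Delta M|\le1$.
\end{enumerate}
\end{theorem}

For example, $\lambda_-(1)\approx0.275$ and $\lambda_+(1)\approx2.1$, while the Brownian rate is $\pi^2/8\approx1.23$. On a long interval, both extremes amount to a shift of the boundary.

\begin{theorem}[Long intervals]\label{thm:long}
As $x\to\infty$,
$$\lambda_-(x)=\frac{\pi^2}{8\,(x+7/6+O(1/x))^2},\qquad \lambda_+(x)=\frac{\pi^2}{8\,(x-1/6+O(1/x))^2}.$$
Moreover, there is a constant $C$ such that for each large $x$ some $M\in\N$ satisfies
\begin{equation}\label{eq:slowexample}
\P(T_x>t)\ge\exp\left(-\frac{\pi^2t}{8(x+7/6-C/x)^2}\right)\quad\hbox{for all }t\ge0.
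\end{equation}
\end{theorem}

The proof shows where $7/6$ comes from. One unit is gained by overshooting the boundary by almost a full jump. The remaining $1/6$ is gained in the interior, by pointing all jumps outward. The fast process has no overshoot, and it loses the same $1/6$ by pointing its jumps inward.

\section{Applications}\label{sec:app}

\noindent\textbf{Diffusive escape.} A non-explosive hybrid jump process $X$ with zero drift, in the sense of \cite{foxall}, is a local martingale with $\qv{X}_t=\int_0^t\sigma_s^2(X)ds$, where $\sigma^2_s(X)$ is its diffusivity. A martingale in discrete time can be extended to a process that is constant between integers. In both cases Theorem \ref{thm:general}(i) applies directly.

\begin{corollary}\label{cor:hjp}
Let $X$ be a real non-explosive hybrid jump process with zero drift, jumps bounded by $c$, and $\sigma_t^2(X)\ge\sigma^2>0$ for $t<T_x$. Then
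$$\P\Big(\sup_{s\le t}|X_s|\le x\Big)\le8\exp\left(-\frac{\pi^2\sigma^2t}{8(x+7c/6)^2}\right).$$
The same bound holds at integer times $t$ for a discrete-time martingale in $\R^d$ whose increments $\xi_k$ satisfy $|\xi_k|\le c$ and $\E[|\xi_k|^2\mid\F_{k-1}]\ge\sigma^2$.
\end{corollary}

The exponent in \cite[Lemma 5]{foxall} is at most $\sigma^2t/(32x^2)$. In the driftless case the corollary therefore gains a factor of at least $4\pi^2$ in the limit $c/x\to0$. It also needs no upper bound on the transition rate.\\

\noindent\textbf{Comparison with Brownian motion.} Let $W$ be a standard Brownian motion. We can say exactly when it predicts the order of the survival probability for the whole class $\N$.

\begin{corollary}\label{cor:bm}
Let $x_n\ge1$, $x_n\to\infty$ and $t_n>0$. The ratio
$$\P(T_{x_n}(M)>t_n)\,/\,\P(T_{x_n}(W)>t_n)$$
is bounded away from $0$ and $\infty$, uniformly in $n$ and $M\in\N$, if and only if $t_n=O(x_n^3)$.
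\end{corollary}

\begin{proof}
Letting $c\to0$ in Theorem \ref{thm:general}, the denominator is between $1$ and $8$ times $\exp(-\pi^2t_n/(8x_n^2))$. By the same theorem with $c=1$, the logarithm of the ratio is $O(1+t_n/x_n^3)$. For large $n$ and the martingale in \eqref{eq:slowexample}, it is at least $t_n/x_n^3$ times a positive constant, minus $\log8$.
\end{proof}

\section{Proofs}\label{sec:proof}

We start with three lemmas. The first reduces an escape estimate to an inequality between a function and its tangent parabolas.

\begin{lemma}[Verification]\label{lem:ver}
Let $\lambda>0$ and $B=\{y\in\R^d:|y|\le x\}$. Let $F\ge0$ be continuous on $B$ and zero outside $B$, and let $p:B\to\R^d$ be bounded and measurable. Consider the condition
\begin{equation}\label{eq:ver}
F(y+h)\le F(y)+p(y)\cdot h-\lambda|h|^2F(y)\quad\hbox{for a.e. }y\in B\hbox{ and all }|h|\le1.
\end{equation}
\begin{enumerate}
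\item If \eqref{eq:ver} holds, then for every local martingale $M$ with $|\Delta M|\le1$ and every stopping time $S$,
$$\E[e^{\lambda\qv{M}_S}F(M_S);\,S<T_x]\le\max F.$$
\item Suppose $d=1$, $F$ is continuous on $\R$, and \eqref{eq:ver} holds with the inequality reversed. Then $\E[e^{\lambda S}F(M_S)]\ge F(0)$ for every $M\in\N$ and every bounded stopping time $S\le T_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Convolve $F$ and $p$ with a smooth probability density supported in the ball of radius $\delta<x$, obtaining $F_\delta$ and $p_\delta$. Since \eqref{eq:ver} is linear in $(F,p)$, it holds for $(F_\delta,p_\delta)$ at every $|y|\le x-\delta$. Letting $h\to0$ gives $p_\delta=\nabla F_\delta$ and $\nabla^2F_\delta\le-2\lambda F_\delta I$ there.

Put $\theta=1-\delta/x$ and $X_t=\theta M_{t\wedge T_x}$, so that $|X_{t^-}|\le x-\delta$ for $0<t\le T_x$. Let $X^c$ be the continuous martingale part of $X$ and $\nu$ the compensator of its jump measure. By It\^o's formula, $F_\delta(X)$ is a local martingale plus the predictable process $A$ given by
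$$dA_t=\frac12\sum_{i,j}\partial_{ij}F_\delta(X_{t^-})\,d\qv{X^{c,i},X^{c,j}}_t+\int\big(F_\delta(X_{t^-}+h)-F_\delta(X_{t^-})-\nabla F_\delta(X_{t^-})\cdot h\big)\nu(dt,dh).$$
Since $d\qv{X}_t=d\qv{X^c}_t+\int|h|^2\nu(dt,dh)$, we have $dA_t\le-\lambda F_\delta(X_{t^-})d\qv{X}_t$.

The process $V=e^{\lambda\qv{X}}$ is predictable and increasing. It satisfies $dV\le\lambda Vd\qv{X}$, because $\Delta V=V(1-e^{-\lambda\Delta\qv{X}})$. Integration by parts \cite[I.4.49]{js} gives
$$d(VF_\delta(X))_t=V_t\,dF_\delta(X_t)+F_\delta(X_{t^-})\,dV_t,$$
so $VF_\delta(X)$ is a nonnegative local supermartingale. Its initial value is at most $\max F$. For $y\in B$, $F_\delta(\theta y)$ is an average of $F$ over points of $B$ within $2\delta$ of $y$, so it tends to $F(y)$. Optional stopping and Fatou's lemma give (i).

In case (ii) the inequality for $dA$ is reversed and $dV=\lambda Vd\qv{X}$. Thus $VF_\delta(X)$ is a local submartingale, bounded on bounded time intervals. Also $F_\delta(\theta y)\to F(y)$ for every $y\in\R$, so we conclude by optional stopping and bounded convergence.
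\end{proof}

For a function $g$ of one variable, write
$$Q_z(w)=g(z)+g'(z)(w-z)-\lambda g(z)(w-z)^2.$$
Call $g$ a \emph{profile} on $[0,x]$ if it vanishes on $(-\infty,0)$ and is positive, nondecreasing and Lipschitz on $[0,x]$. Call it a \emph{$\lambda$-profile} if in addition
\begin{equation}\label{eq:profile}
g(z-h)\le Q_z(z-h)\quad\hbox{for a.e. }z\in(0,x)\hbox{ and all }0<h\le1.
\end{equation}
This condition tests only outward jumps. The next lemma shows that it controls all the others.

\begin{lemma}[Outward jumps suffice]\label{lem:profile}
Let $g$ be a $\lambda$-profile on $[0,x]$. Then
\begin{equation}\label{eq:logder}
2\lambda(x-z)\le g'(z)/g(z)\le1\quad\hbox{for a.e. }z\in(0,x),
\end{equation}
and $F(y)=g(x-|y|)$ satisfies \eqref{eq:ver} in every dimension. In particular $\lambda_-(x)\ge\lambda$.
\end{lemma}

\begin{proof}
Taking $h=1$ in \eqref{eq:profile} gives $g'\le g$. Next integrate \eqref{eq:profile} against a nonnegative test function on $(0,x)$, divide by $h^2$ and let $h\to0$. This gives $g''\le-2\lambda g$ in the sense of distributions, so $g$ is concave.

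Fix a point $z$ where $g$ is differentiable and \eqref{eq:profile} holds. Since $g$ is nondecreasing, $g''\le-2\lambda g(z)$ on $(z,x)$. Integrating once and using $g'(x^-)\ge0$ completes the proof of \eqref{eq:logder}. Integrating twice gives $g\le Q_z$ on $[z,x]$, and hence on $[z-1,x]$.

Now let $|y|=x-z$, $e=y/|y|$ and $p(y)=-g'(z)e$. For $|h|\le1$ put $y'=y+h$ and $w=x-|y'|\in[z-1,x]$. The right-hand side of \eqref{eq:ver} equals
$$Q_z(w)+\big(g'(z)-2\lambda|y|g(z)\big)\big(|y'|-e\cdot y'\big),$$
which is at least $g(w)=F(y')$. Finally, for $M\in\N$, Lemma \ref{lem:ver}(i) gives $\P(T_x>t)\le e^{-\lambda t}g(x)/g(0)$.
\end{proof}

\begin{lemma}[Slow processes]\label{lem:process}
Let $g$ be a profile on $[0,x]$ and let $H:[0,x]\to[\ep,1]$ be Borel, where $\ep>0$. Suppose that
\begin{equation}\label{eq:sub}
g(z-H(z))\ge g(z)-H(z)g'(z)-\lambda H(z)^2g(z)
\end{equation}
for a.e. $z\in(0,x)$, and also for $z=x$ with $g'(x)$ replaced by $0$. Then some $M\in\N$ has $\P(T_x>t)\ge e^{-\lambda t}$ for all $t$. In particular $\lambda_-(x)\le\lambda$.
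\end{lemma}

\begin{proof}
Set $H=1$ on $(-\infty,0)$. At $y\ne0$, with $h=H(x-|y|)$, let $M$ move toward $0$ at speed $1/h$ and jump a distance $h$ away from $0$ at rate $1/h^2$. At $0$ let it wait, and jump to each of $\pm H(x)$ at rate $1/(2H(x)^2)$. The motion between jumps is defined by inverting the travel time $\int H(z)dz$, and it spends zero time in null sets.

The jump rate is bounded, the drift is $0$ and the diffusivity is $1$, so $M\in\N$. By \eqref{eq:sub}, the process $e^{\lambda t}g(x-|M_t|)$ stopped at $T_x$ has nonnegative drift. It starts at $g(x)=\max g$. It vanishes at $T_x$, since $M$ can exit only by jumping strictly outside $[-x,x]$. Hence $g(x)\le e^{\lambda t}g(x)\P(T_x>t)$.
\end{proof}

We will use the following test for \eqref{eq:profile} twice. Let $0<\lambda<1$, and let $g$ be a profile that is smooth on $[0,x]$ and satisfies
\begin{equation}\label{eq:ode}
g''=-2\lambda g-\lambda\rho g',\qquad g(0)=1,\qquad g'(0)=1-\lambda
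\end{equation}
for a continuous function $\rho\ge0$. Then $g$ is concave, so $g'\le1-\lambda\le(1-\lambda)g$. Thus $Q_z(z-h)\ge0$ for $0<h\le1$, which is \eqref{eq:profile} when $h>z$. For $0\le w\le z$, differentiating $Q_z(w)$ in $z$ gives
\begin{equation}\label{eq:test}
Q_z(w)-g(w)=\lambda\int_0^{z-w}g'(w+t)\,t\,\big(\rho(w+t)-t\big)\,dt.
\end{equation}
So $g$ is a $\lambda$-profile if this integral is nonnegative whenever $z-w\le1$.

\begin{proof}[Proof of Theorem \ref{thm:general}(i)]
Take $c=1$ and $\lambda=\pi^2/(8(x+7/6)^2)<1$. Let $g$ solve \eqref{eq:ode} with $\rho\equiv2/3$, up to the first zero $x_0$ of $g'$. Since $g'$ is nonnegative and decreasing, the integral in \eqref{eq:test} with $h=z-w$ is nonnegative for $h\le2/3$. For $2/3<h\le1$ it is at least
$$g'(w+2/3)\int_0^ht(2/3-t)\,dt=g'(w+2/3)\,\frac{h^2(1-h)}3\ge0.$$
So $g$ is a $\lambda$-profile on $[0,x_0]$.

Next we locate $x_0$. The ratio $R=g'/g$ satisfies $R'=-(R^2+\frac23\lambda R+2\lambda)$, so
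$$x_0=\int_0^{1-\lambda}\frac{dR}{R^2+\frac23\lambda R+2\lambda}.$$
We have $\int_0^\infty(R^2+2\lambda)^{-1}dR=\pi/\sqrt{8\lambda}=x+7/6$. Let $J$ be the part of this last integral over $R\ge1-\lambda$. Apply $1/a-b/a^2\le1/(a+b)\le1/a$ with $a=R^2+2\lambda$ and $b=\frac23\lambda R$ to get
$$x+\frac76-J-\frac16+\frac{\lambda}{3(1+\lambda^2)}\le x_0\le x+\frac76-J.$$
The substitution $R=1/t-\lambda t$ gives $J=\int_0^1(1+\lambda t^2)/(1+\lambda^2t^4)\,dt$. Since $1\le(1+u)/(1+u^2)\le1+u-u^2$ on $[0,1]$,
$$1\le J\le1+\frac\lambda3-\frac{\lambda^2}5\le1+\frac\lambda{3(1+\lambda^2)},$$
where the last step uses $\lambda^3/(3(1+\lambda^2))\le\lambda^2/6$. Therefore
$$x\le x_0\quad\hbox{and}\quad\lambda(x_0+1)^2\le\pi^2/8.$$

It remains to obtain the prefactor. Put $T=T_{x_0}\ge T_x$ and $F(y)=g(x_0-|y|)$. As $g$ is concave and $g'(0)\le g(0)$, the ratio $g(z)/(z+1)$ is nonincreasing. So for $|y|\le x_0$,
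\begin{equation}\label{eq:quad}
(x_0+1)^2-|y|^2\le2(x_0+1)(x_0-|y|+1)\le\frac{\pi^2}{4\lambda}\frac{F(y)}{F(0)}.
\end{equation}
We may assume $\lambda v>1.6$, since $8e^{-1.6}>1$. Let $S=\inf\{t:\qv{M}_t\ge v-1-0.6/\lambda\}$. The jumps of $\qv{M}$ are at most $1$, so when $S<\infty$ the variable $U=\lambda(v-\qv{M}_S)$ lies in $[0.6,1.6]$. On this interval $1/U\le3.1e^{-U}$. Also $\qv{M}_T\ge v$ implies $S<T$.

On $\{S<T\}$, optional stopping of $|M|^2-\qv{M}$ gives
$$\E[\qv{M}_T-\qv{M}_S\mid\F_S]\le(x_0+1)^2-|M_S|^2.$$
By Markov's inequality, \eqref{eq:quad} and Lemmas \ref{lem:ver} and \ref{lem:profile},
$$\P(\qv{M}_T\ge v)\le\E\left[\frac{\pi^2}{4U}\frac{F(M_S)}{F(0)};S<T\right]\le\frac{3.1\pi^2}{4}e^{-\lambda v}\,\E\left[e^{\lambda\qv{M}_S}\frac{F(M_S)}{F(0)};S<T\right]\le8e^{-\lambda v}.\qedhere$$
\end{proof}

For fast escape the main step is to show that the function in \eqref{eq:f} lies above its tangent parabolas.

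\begin{lemma}[The fast profile]\label{lem:fast}
Let $\lambda>0$, $f=f_\lambda$ and $r=r(\lambda)$. Then $1/2<r\le1/2+\pi/\sqrt{8\lambda}$ and $f'<0$ on $(0,r]$. The function $F=f\mathbf 1_{[-r,r]}$ satisfies the reverse of \eqref{eq:ver} on $[-r,r]$, with $p=f'$.
\end{lemma}

\begin{proof}
We allow $r=\infty$ until the last step. The first two derivatives in \eqref{eq:f} match at $1/2$, so $f\in C^2(\R)$. Note that $|y-1|<y$ for $y>1/2$.

\emph{Step 1: comparison with a Gaussian.} Let $\phi(y)=e^{\lambda y^2}f(y)$ and $\beta=\lambda(2y-1)$. Then $\phi=1$ on $[-1/2,1/2]$, and for $1/2<y<r$,
\begin{equation}\label{eq:phi}
\phi'(y)=(1+\beta)\phi(y)-e^\beta\phi(y-1)=(1+\beta)\int_{|y-1|}^y\phi'(t)\,dt-(e^\beta-1-\beta)\phi(y-1).
\end{equation}
The subtracted term is positive. Gronwall's inequality, applied to the positive part of $\phi'$, gives $\phi'\le0$, and then \eqref{eq:phi} gives $\phi'<0$. That is,
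\begin{equation}\label{eq:gauss}
f'(y)+2\lambda yf(y)<0\quad\hbox{for }1/2<y<r.
\end{equation}
So $f'<0$ on $(0,r)$. If $r<\infty$, then also $f'(r)=-f(r-1)<0$.

\emph{Step 2: the shape of $f''$.} Let $y_0$ be the first zero of $f''$ in $(0,r)$, or $y_0=r$ if there is none. We claim that $f''$ is strictly increasing on $[0,y_0)$ and positive on $(y_0,r)$.

For $0<y<\min(y_0,1/2)$ we have $2\lambda y^2<1$ and $f'''=4\lambda^2y(3-2\lambda y^2)f>0$. For $y>1/2$,
\begin{equation}\label{eq:third}
f'''(y)=(1-\lambda)f''(y)-f''(|y-1|)=\int_{|y-1|}^yf'''(t)\,dt-\lambda f''(y).
\end{equation}
Since $f''<0$ on $[0,y_0)$, Gronwall's inequality for the negative part of $f'''$ proves the first claim.

For the second claim, suppose $y_0<r$. We show that $f''>0$ just to the right of $y_0$, and that a next zero $y_1\in(y_0,r)$ of $f''$ would satisfy $y_1-1\ge y_0$. This is enough, because $f$ would then be convex on $[y_1-1,y_1]$, giving the contradiction
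$$0\le f(y_1-1)-f(y_1)+f'(y_1)=-\lambda f(y_1)<0.$$

If $\lambda<2$, then $y_0>1/2$, and \eqref{eq:third} gives $f'''(y_0)=-f''(|y_0-1|)>0$. At a next zero, $0\ge f'''(y_1)=-f''(|y_1-1|)$. Hence $|y_1-1|\ge y_0>1/2$, which forces $y_1-1\ge y_0$.

If $\lambda\ge2$, then $y_0=1/\sqrt{2\lambda}\le1/2$ and $f''>0$ on $(y_0,1/2]$. For $1/2<y<\min(r,3/2)$ we have $\phi(y-1)=1$ and $0<\beta<2\lambda$. With $\psi=(1-\beta)e^\beta$, equations \eqref{eq:f} and \eqref{eq:phi} give
$$e^{\lambda y^2}f''=(\lambda-1)^2\phi-\psi\ge\phi-\psi,\qquad(\phi-\psi)'=(1+\beta)(\phi-\psi)+\beta(2\lambda-\beta)e^\beta.$$
Since $\phi=\psi$ at $y=1/2$, it follows that $f''>0$ on this range. Thus $y_1\ge3/2\ge y_0+1$, as required.

\emph{Step 3: tangent parabolas.} Fix $0<y<r$ and let
$$D(w)=F(w)-f(y)-f'(y)(w-y)+\lambda f(y)(w-y)^2.$$
By symmetry it suffices to prove $D\ge0$ on $[y-1,\infty)$. Away from $\pm r$ we have $D''=F''+2\lambda f(y)$, which is even and is negative at $0$. At $\pm r$ the function $D'$ jumps upward. By Step 2 there is therefore $b\in(0,\infty]$ such that $D'$ is strictly decreasing on $(-b,b)$ and strictly increasing on each side of this interval. Note that $D(y)=D'(y)=0$.

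If $y\le1/2$, then $D(w)=F(w)-f(y)(1+\lambda y^2-\lambda w^2)$ is even. From $D'(0)=D'(y)=0$ we get $b<y$. So $D'<0$ on $(0,y)$ and $D'>0$ on $(y,\infty)$, and $D\ge0$ everywhere.

If $y>1/2$, then $D(y-1)=0$ by \eqref{eq:f}, and $D(-y)=2y(f'(y)+2\lambda yf(y))<0$ by \eqref{eq:gauss}. So there are points $-y<w_1<y-1<w_2<y$ with
$$D'(w_1)>0=D'(w_2)=D'(y).$$
The monotonicity of $D'$ forces $-b<w_2<b<y$. Hence $D'$ is positive on $[w_1,w_2)$, negative on $(w_2,y)$ and positive on $(y,\infty)$. As $D(y-1)=D(y)=0$, we get $D\ge0$ on $[y-1,\infty)$.

\emph{Step 4: the bound on $r$.} For $1/2<y<r$, Step 3 also gave
$$0<D'(y-1)=f'(y-1)-f'(y)-2\lambda f(y)=-f''(y)-\lambda f'(y)-2\lambda f(y).$$
The ratio $R=-f'/f$ is at least $\lambda$ by \eqref{eq:gauss}, and so
$$R'=R^2-f''/f>R^2-\lambda R+2\lambda\ge(R-\lambda)^2+2\lambda.$$
Since $R(1/2)=\lambda$, we obtain $r-1/2\le\int_0^\infty(u^2+2\lambda)^{-1}du=\pi/\sqrt{8\lambda}$.
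\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast} and Theorem \ref{thm:general}(ii)]
Take $F$ from Lemma \ref{lem:fast}, so that $F\le1=F(0)$ and $F(M_{T_r})=0$ when $T_r<\infty$. Lemma \ref{lem:ver}(ii) with $S=t\wedge T_r$ gives $\P(T_r>t)\ge e^{-\lambda t}$. This settles the case $x\ge r$. For $x>1/2$ and $\lambda=\pi^2/(8(x-1/2)^2)$ we have $r\le x$, which proves Theorem \ref{thm:general}(ii).

Now let $x<r$. If $\E[e^{\lambda T_x}]<\infty$, take $S=t\wedge T_x$ and let $t\to\infty$. Dominated convergence gives $1\le f(x)\E[e^{\lambda T_x}]$. For $Z$, equation \eqref{eq:f} says exactly that $e^{\lambda t}f(Z_t)$ has zero drift, and this process equals $1$ for $t\le1/4$. Jumps never increase $|Z|$, so $|Z_t|\le x$ for $t\le T_x$. Hence $1\ge f(x)\E[e^{\lambda(t\wedge T_x(Z))}]$, and (i) follows by monotone convergence.

The same martingale gives $\E[f(Z_t);T_r>t]=e^{-\lambda t}$. Started at $y$ with $\max(1/2,r-1)\le|y|<r$, the process $Z$ exits at time $r-|y|$ unless it jumps first, which has probability at most $r-|y|$. Since $f'(r)<0$, there is thus a constant $C$ with $\P_y(T_r>1)\le Cf(y)$ for all $|y|<r$. By the Markov property, $\P(T_r(Z)>t+1)\le Ce^{-\lambda t}$. Therefore $\lambda_+(r(\lambda))=\lambda$, and $r$ is injective.

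The zero $r(\lambda)$ is simple and $f_\lambda$ depends continuously on $\lambda$, so $r$ is continuous. It tends to $1/2$ as $\lambda\to\infty$, by Lemma \ref{lem:fast}. It tends to $\infty$ as $\lambda\to0$, since Brownian motion belongs to $\N$ and so $\lambda\ge\pi^2/(8r^2)$. Thus $r$ is the stated bijection.

On $[1/2,3/2]$, equation \eqref{eq:f} reads $f'=(1-\lambda)f-e^{-\lambda(y-1)^2}$. Solving it turns $f(x)=0$ into \eqref{eq:fastclosed}, whose left-hand side is strictly increasing in $\lambda$. Finally, $T_x(Z)=x^2$ for $x\le1/2$. So $\lambda_+(x)=\infty$ there, and the constant $1/2$ in Theorem \ref{thm:general} cannot be lowered.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
The rate $\lambda_-$ is positive by Theorem \ref{thm:general}(i), and finite since $\N$ contains Brownian motion. If $M\in\N$ and $0<\theta<1$, then $(\theta M_{t/\theta^2})\in\N$. Hence for $x<x'$,
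$$\lambda_-(x')\le\lambda_-(x)\le(x'/x)^2\lambda_-(x'),$$
and $\lambda_-$ is continuous. The bound $\lambda_-<1$ will follow from (i) and monotonicity.

(i) Denote the right-hand side of \eqref{eq:slowclosed} by $A_\lambda(x)$. It exceeds $1$ and increases in both $\lambda$ and $x$. So the root $\lambda$ exists, is unique, is continuous in $x$, and tends to $1$ as $x\to0$. By continuity we may assume $x<1$. For $z\ge0$ put
$$g(z)=1+zq(z),\qquad q(z)=e^{-\lambda z^2/2}\Big(1-\lambda-\lambda\int_0^ze^{\lambda t^2/2}dt\Big).$$
Then $q'=-\lambda-\lambda zq$, and therefore
\begin{equation}\label{eq:azema}
zg'=g-1-\lambda z^2g,\qquad g'=(1-\lambda z^2)q-\lambda z=(1-\lambda z^2)e^{-\lambda z^2/2}\big(1-\lambda A_\lambda(z)\big).
\end{equation}
So $g'>0$ on $[0,x)$ and $g'$ changes sign at $x$. Differentiating the first identity shows that $g$ solves \eqref{eq:ode} with $\rho(z)=z$. The integrand in \eqref{eq:test} is then $g'(w+t)tw\ge0$, and Lemma \ref{lem:profile} gives $\lambda_-(x)\ge\lambda$.

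For the converse let $H(z)=1$ for $z<\ep$ and $H(z)=z$ for $\ep\le z\le1$. Let $\tilde g(z)=e^{(1-\lambda)z}$ on $[0,\ep]$. Extend it continuously by $\tilde g=1+z\tilde q$, where $\tilde q'=-\lambda-\lambda z\tilde q$. Then \eqref{eq:sub} holds with equality. As $\ep\to0$ we have $\tilde q(\ep)\to1-\lambda$, so $\sup_{[\ep,1]}|\tilde q-q|\to0$. Since $\tilde g'=(1-\lambda z^2)\tilde q-\lambda z$ on $(\ep,1]$, the first zero $\tilde x$ of $\tilde g'$ tends to $x$. Lemma \ref{lem:process} gives $\lambda_-(\tilde x)\le\lambda$, and so $\lambda_-(x)\le\lambda$.

(ii) Up to $\ell_\ep$ we have $g_\ep\ge1$, so among values $h>z$ the best choice in \eqref{eq:gep} is $h=1$. Thus $g_\ep(z)=e^{(1-\lambda)z}$ on $[0,\ep]$. For $z\ge\ep$, the right-hand side is the smaller of $(1-\lambda)g_\ep(z)$ and the minimum over $\ep\le h\le z\wedge1$. This is continuous in $z$, Lipschitz in $g_\ep(z)$, and otherwise involves only values up to $z-\ep$. So \eqref{eq:gep} has a unique solution, built in steps of length $\ep$, and it is $C^1$ to the right of $\ep$.

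For small $\ep$ we have $g_\ep'(\ep)=1-\lambda+O(\ep)>0$, so $g_\ep'(\ell_\ep)=0$ if $\ell_\ep<\infty$. In that case Lemma \ref{lem:process}, with $H(z)$ a Borel choice of minimizer, gives $\lambda_-(\ell_\ep)\le\lambda$. Hence
\begin{equation}\label{eq:liminf}
x>\liminf_{\ep\to0}\ell_\ep\quad\hbox{implies}\quad\lambda_-(x)\le\lambda.
\end{equation}

Now suppose $0<x<x'<\limsup_{\ep\to0}\ell_\ep$. Along a sequence $\ep\to0$ we have $0\le g_\ep'\le g_\ep$ on $[0,x']$. A subsequence converges uniformly to a profile $g$ on $[0,x']$, and the derivatives converge weakly. For each rational $h\in(0,1]$, the inequality in \eqref{eq:profile} holds for $g_\ep$ once $\ep\le h$. It is linear, so it holds a.e. for $g$. It extends to all $h\in(0,1]$ by approximating $h$ from below, since $g$ is right-continuous. So $g$ is a $\lambda$-profile on $[0,x']$.

By \eqref{eq:logder}, $x'\le1/(2\lambda)$, so the $\limsup$ is finite. Also $R=g'/g$ satisfies $2\eta\le R\le1$ a.e. on $[0,x]$, where $\eta=\lambda(x'-x)$. The function $\hat g(z)=e^{-\eta z}g(z)$ is therefore a profile on $[0,x]$. Using $e^{\eta h}\le1+\eta h+\eta^2h^2$ and $0\le1-hR-\lambda h^2\le1$, we find
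$$\frac{\hat g(z-h)}{\hat g(z)}\le(1-hR-\lambda h^2)e^{\eta h}\le1-h(R-\eta)-(\lambda+\eta R-\eta^2)h^2.$$
So $\hat g$ is a $(\lambda+\eta^2)$-profile, and Lemma \ref{lem:profile} shows that
\begin{equation}\label{eq:limsup}
0<x<\limsup_{\ep\to0}\ell_\ep\quad\hbox{implies}\quad\lambda_-(x)>\lambda.
\end{equation}
By \eqref{eq:liminf} and \eqref{eq:limsup} the limit $\ell(\lambda)$ exists. It is positive because $\lambda_-(0^+)=1$. The case $x=\ell(\lambda)$ follows by continuity.

(iii) Here $x<\ell(\lambda)$, so the argument above supplies a $\lambda$-profile $g$ on $[0,x]$. For $v>2$ let $S=\inf\{t:\qv{M}_t\ge v-2\}$. By Lemmas \ref{lem:ver} and \ref{lem:profile},
$$\P(\qv{M}_{T_x}\ge v)\le\P(S<T_x)\le e^{-\lambda(v-2)}g(x)/g(0).$$
For $v\le2$ the last expression is at least $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
Let $s=\sqrt{2\lambda}$ be small. Near $0$ we can write $2(e^{-\zeta}-1+\zeta)=\Psi(\zeta)^2$, where $\Psi(\zeta)=\zeta-\zeta^2/6+O(\zeta^3)$ is analytic. Solving $\Psi(\zeta)=is$ gives a root $\zeta=-a+i\omega$ of $e^{-\zeta}-1+\zeta=-\lambda$ with
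$$a=s^2/6+O(s^3),\qquad\omega=s+O(s^3).$$
Every real solution of $G''+2aG'+(a^2+\omega^2)G=0$ is a combination of $e^{\zeta z}$ and its conjugate, so it satisfies
\begin{equation}\label{eq:mode}
G'(z)=(1-\lambda)G(z)-G(z-1)\quad\hbox{for all }z.
\end{equation}
Where $G>0$, the ratio $R=G'/G$ satisfies $R'=-(R+a)^2-\omega^2$.

\emph{The slow rate.} Take $G(1)=2$ and $G'(1)=1$. The first zero of $G'$ to the right of $1$ is
$$x_1=1+\int_0^{1/2}\frac{dR}{(R+a)^2+\omega^2}=1+\frac1\omega\Big(\frac\pi2-\arctan\frac\omega{1/2+a}-\arctan\frac a\omega\Big)=\frac\pi{2s}-\frac76+O(s).$$
As $s\to0$, $G(z)\to1+z$ in $C^1[0,1]$. So for small $s$ both $G$ and $G'$ are positive on $[0,1]$. Then $G$ is concave there, and $G(z)\le1+z$.

Let $g$ be the profile equal to $1+z$ on $[0,1]$ and to $G$ on $[1,x_1]$. Let $H(z)=z$ for $\lambda<z\le1$ and $H(z)=1$ otherwise. For $z\le\lambda$, condition \eqref{eq:sub} reads $1\ge(1-\lambda)(1+z)$, which is true. For $\lambda<z\le1$ it reads $1\ge1-\lambda z^2(1+z)$. For $1<z\le x_1$ it follows from \eqref{eq:mode} and $g(z-1)\ge G(z-1)$. So Lemma \ref{lem:process} gives $M\in\N$ with $\P(T_{x_1}>t)\ge e^{-\lambda t}$.

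Given large $x$, choose $s$ so that $\pi/(2s)=x+7/6-C/x$. If $C$ is a large enough constant then $x_1\le x$, which proves \eqref{eq:slowexample}. Together with Theorem \ref{thm:general}(i) this gives the expansion of $\lambda_-$. It also shows that the constant $7/6$ in Theorem \ref{thm:general} cannot be lowered.

\emph{The fast rate.} Take $G(y^*)=1$ and $G'(y^*)=0$, where $y^*=\pm s$. The next zero of $G$ is
$$x_\pm=y^*+\int_{-\infty}^0\frac{dR}{(R+a)^2+\omega^2}=y^*+\frac1\omega\Big(\frac\pi2+\arctan\frac a\omega\Big)=\frac\pi{2s}+\frac16+O(s).$$
On $[-1/2,1/2]$ we have $G>0$, $R=O(s^2)$ and $R'=-s^2+O(s^4)$. So the ratio $k=G/f_\lambda$ satisfies
$$k'(y)/k(y)=R(y)+s^2y=s^2y^*+O(s^4)$$
there, and $k'$ has the sign of $y^*$ for small $s$. For $1/2<y<r(\lambda)$, equations \eqref{eq:f} and \eqref{eq:mode} give
$$k'(y)=\frac{f(y-1)}{f(y)}\int_{y-1}^yk'(t)\,dt.$$
The continuous function $k'$ therefore cannot have a first zero, and it keeps its sign on $[-1/2,r)$.

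If $y^*=s$, then $G>0$ on $[-1/2,r)$, so $r\le x_+$. If $y^*=-s$, then $G\le k(0)f$ on $[0,r]$, so $G(r)\le0$ and $r\ge x_-$. Hence $r(\lambda)=\pi/(2s)+1/6+O(s)$. Inverting this relation with Theorem \ref{thm:fast}(ii) gives the expansion of $\lambda_+$.
\end{proof}

\end{document}
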